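# On the Limits of Two-Step Estimation in Generalized Functional Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized functional linear models are usually fitted in two steps. The curves are reconstructed from noisy measurements, and the reconstructions then replace the true curves in a penalized likelihood. We determine what this strategy can achieve when the first step is any rule that ignores the outcomes, subject to a tail condition. Unless the response is normal, the worst-case root mean squared error of the fit is at least a constant times the mean squared error of the reconstruction. This holds for every sample size and measurement mechanism, even if the law of the curves is known. For logistic regression we also obtain an exact attenuation identity, valid at every slope.

Matching upper bounds show that, in finite dimension, regression calibration is optimal among such rules up to a constant. For curves measured at $m$ points we find the exact minimax rate of two-step estimation. It contains a term $m^{-2}$, which in the logistic model a joint estimator avoids.

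**Keywords:** Generalized functional linear model; Measurement errors; Minimax rate; Presmoothing; Regression calibration

## 1. Introduction

Many biomedical predictors are curves that can only be sampled with error. In the colorectal neoplasia study analyzed by Long (2012), protein expression is recorded at 48 positions along colon crypts, and the whole profile is to be related to disease status. The standard tool is the generalized functional linear model (GFLM). Given a curve $x$ on $[0,1]$, the outcome $y$ has density

$$\exp\{[y\eta-b(\eta)]/a_0\} \tag{1}$$

with respect to a fixed measure, where

$$\eta=\alpha_0+\langle\beta_0,x\rangle \tag{2}$$

and $\langle\cdot,\cdot\rangle$ is the $L_2$ inner product. We write $\mu=b'$ for the mean function and $\theta_0=(\alpha_0,\beta_0)$. For each of $n$ subjects one sees $y_i$ and

$$z_{ij}=x_i(t_{ij})+\epsilon_{ij},\qquad j=1,\dots,m. \tag{3}$$

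For fully observed curves the model is well understood (Müller and Stadtmüller, 2005; Dou et al., 2012). Under (3), Long (2012) smoothed each curve by splines and inserted the result in a penalized likelihood, following Li and Hsing (2007). The resulting bound is $n^{-2q/(2q+1)}+m^{-2q/(2q+1)}$ for curves and slopes with $q$ derivatives. That paper also asked how far results for the linear model carry over to the GFLM.

The linear theory has since become sharp. For slopes of smoothness $q$, covariance eigenvalues of order $k^{-2r}$ and random design points, Yan and Yao (2026) obtained the minimax prediction rate

$$\rho_{n,m}=n^{-\frac{2s}{2s+1}}+(nm)^{-\frac{2s}{2s+2r+1}},\qquad s=q+r. \tag{4}$$

Sphabmixay (2026) studies Fourier presmoothing in the linear model. Linearity is a great help to two-step methods, because replacing $x$ by $E(x\mid z)$ leaves the regression coefficients unchanged.

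For nonlinear models, this replacement is called regression calibration and is known to be approximate. Its bias, like that of the naive fit, is generally of the order of the error variance (Stefanski and Carroll, 1985; Carroll and Stefanski, 1990). Ray Choudhury et al. (2026) show that several imputation rules fail in logistic regression, and remark that a valid surrogate may not be obtainable by imputation. As far as we know, all such negative results concern specified rules. They leave open whether a nonlinear, randomized or pooled smoother could remove the bias. Such a smoother would be valuable, since curves are often processed once and then analyzed against many outcomes with standard software.

We show that no such smoother exists, and we find the exact cost of smoothing first. Section 2 defines the class of two-step procedures. Section 3 gives the lower bounds and the matching upper bounds. Section 4 works out some consequences, and Section 5 concludes. Proofs are in the Appendix.

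## 2. Estimation

Let $\phi_1=1$, $\phi_{2j}(t)=\sqrt2\cos 2\pi jt$ and $\phi_{2j+1}(t)=\sqrt2\sin 2\pi jt$. For an integer $q\ge1$, the parameter space is

$$\Theta=\Big\{(\alpha,\beta):|\alpha|\le1,\ \sum_k k^{2q}\langle\beta,\phi_k\rangle^2\le1\Big\}.$$

We let $z_i$ denote everything recorded about $x_i$. It need not have the form (3) unless we say so. The triples $(x_i,z_i,y_i)$ are iid, $y_i$ and $z_i$ are independent given $x_i$, and the law of $(x_i,z_i)$ does not depend on $\theta_0$. We write $\mathbb P_n$ for the average over subjects, $\bar E=E\,\mathbb P_n$, and $\mathrm{var}_n$, $\mathrm{cov}_n$ for moments under $\mathbb P_n$.

A *two-step procedure* has the following form.

**Step 1.** Curves $x_1^*,\dots,x_n^*$ are computed from $z_1,\dots,z_n$ and an independent random seed. The rule is arbitrary and may use the true law of $(x,z)$.

**Step 2.** The estimate $\hat\theta=(\hat\alpha,\hat\beta)$ is a minimizer over $\mathbb R\times\mathcal B$ of

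$$-\mathbb P_n\big[y(\alpha+\langle\beta,x^*\rangle)-b(\alpha+\langle\beta,x^*\rangle)\big]+\frac\lambda2J(\beta),\qquad J(\beta)=\int_0^1(\beta^{(q)})^2 . \tag{5}$$

Here $\lambda\ge0$, and $\mathcal B$ is a linear space containing the constants. Both may be chosen using all the data, including the outcomes.

The class contains Long's estimator with its cross-validated penalty. It also contains principal component regression on estimated scores, regression calibration and random imputation.

Call a fixed function $g$ *free* if it always belongs to $\mathcal B$ and adding a multiple of $g$ to $\beta$ never changes $\lambda J(\beta)$. The function $g=1$ is free for every procedure. If $\lambda=0$ and $\mathcal B$ is fixed, every $g\in\mathcal B$ is free. For a given $g$, put

$$X_i=\langle g,x_i\rangle,\qquad T_i=\langle g,x_i^*\rangle,\qquad D=\bar E(X-T)^2,\qquad D_0=E\,\mathrm{var}(X_1\mid z_1).$$

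Since subjects are independent, $D\ge D_0$ for every first step. Let $\hat\eta_i=\hat\alpha+\langle\hat\beta,x_i^*\rangle$ and $\eta_i^*=\alpha_0+\langle\beta_0,x_i^*\rangle$. Our lower bounds use only the following property of Step 2.

**Proposition 1.** *If $g$ is free and (5) has a minimizer, then*

$$\mathbb P_n[y-\mu(\hat\eta)]=0,\qquad \mathbb P_n[\{y-\mu(\hat\eta)\}T]=0,\qquad \mathbb P_n[\{y-\mu(\hat\eta)\}\hat\eta]\ge0 .$$

Under (3), the reconstruction error is at least of order $1/m$.

**Proposition 2.** *Let $g=1$. Suppose that (3) holds with iid $N(0,\sigma^2)$ errors, and that curve, design and errors are independent. If $X=\int x$ has finite variance, and its conditional density given $x-X$ is at most $f_0$, then*

$$D_0\ge\frac{\sigma^2}{2\pi e f_0^2\,(m\,\mathrm{var}X+\sigma^2)} .$$

We next describe two estimators for the grid $t_{ij}=j/m$ with known $\sigma$. Put $\varepsilon^2=\sigma^2/m$ and $Z_{ik}=m^{-1}\sum_jz_{ij}\phi_k(j/m)$ for $k\le K$. The constants $r$ and $M_0$ are those of Condition 2 below.

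The first is a two-step procedure. It shrinks the scores, in the spirit of Yao et al. (2005):

$$x_i^*=\sum_{k\le K}\hat w_kZ_{ik}\phi_k,\qquad \hat w_k=\frac{\hat\kappa_k}{\hat\kappa_k+\varepsilon^2},\qquad \hat\kappa_k=\max\Big\{\mathbb P_nZ_k^2-\varepsilon^2,\ \frac{k^{-2r}}{M_0}\Big\}. \tag{6}$$

Step 2 then uses $\lambda=0$ and $\mathcal B=\mathrm{span}(\phi_1,\dots,\phi_K)$.

The second is a joint estimator for the logistic model, included for comparison. Identify $\beta$ with its first $K$ coefficients, put $\tilde y_i=2y_i-1$, and let

$$\psi_i(\theta)=\tilde y_i\exp\{-\tilde y_i(\alpha+\beta\cdot Z_i)/2-\varepsilon^2|\beta|^2/8\}\,\big(1,\ Z_i+\tilde y_i\varepsilon^2\beta/2\big).$$

Let $\Lambda=\mathrm{diag}(1,1^{-2r},\dots,K^{-2r})$, and let $\Pi$ be the projection, in the norm $|\theta|_\Lambda^2=\theta^\top\Lambda\theta$, onto the corresponding section of $\Theta$. Starting from $\theta^{(0)}=0$, and with a small constant $c_0$, set

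$$\theta^{(i)}=\Pi\Big(\theta^{(i-1)}+\frac{\Lambda^{-1}\psi_i(\theta^{(i-1)})}{c_0(i+1)}\Big),\qquad i=1,\dots,n. \tag{7}$$

The ingredients of (7) are known. The function $\psi_i$ is a weighted corrected score of the kind used by Huang and Wang (2001). Ray Choudhury et al. (2026) use projected stochastic approximation in the same way for missing covariates.

## 3. Operating Characteristics

We measure error by

$$V=E_x\big(\hat\alpha-\alpha_0+\langle\hat\beta-\beta_0,x\rangle\big)^2,\qquad V^*=\mathbb P_n(\hat\eta-\eta^*)^2,$$

where $E_x$ averages over a new curve. These are the two seminorms of Long (2012), with the intercept included and the variance weights omitted. All losses are truncated at 1, and equal 1 when (5) has no minimizer. The letters $c$ and $C$ denote positive constants that depend only on the family and on the constants in the stated conditions.

**Condition 1.** The family (1) is nondegenerate and not normal. Its natural parameter ranges over $\mathbb R$, and $|b^{(j)}(\eta)|\le Ce^{C|\eta|}$ for $1\le j\le4$.

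The Bernoulli, binomial and Poisson families qualify. For $M\ge1$, we measure wild reconstructions by

$$\vartheta=\bar E\big[\exp(T^2/M^2)\,1\{|T|>M\}\big].$$

It vanishes when $|T|\le M$. For bounded curves, normal errors and an equally spaced grid, it is exponentially small in $m$ for (6) and for Long's splines, once $M$ is large enough.

**Theorem 1.** *Assume Condition 1. For any two-step procedure and any free $g$ with $|X|\le M$ and $\vartheta\le1$,*

$$\sup_{|\alpha_0|\le1,\ \beta_0=ug,\ |u|\le1}\{E\min(1,V^*)\}^{1/2}\ \ge\ cD-C\vartheta .$$

*The constants depend only on the family and on $M$. They do not depend on $n$, on the law of $(x,z)$, or on the procedure.*

The proof regards the expected working score as a vector field on the parameter space. We first show that a small risk forces this field to be small. We then show that a combination of its first component and its curl equals a Taylor remainder of $\mu$, which is of order $D$. The first-order terms, which are the ones a smoother can adjust, cancel in this combination.

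The normal family is a true exception. There $x^*=E(x\mid z)$ makes the expected working score vanish at every $\theta_0$.

If $\|x_i^*\|\le M$, then $V^*\le(1+M^2)\|\hat\theta-\theta_0\|^2$, so Theorem 1 also bounds the ordinary squared error. It bounds $V$ whenever $V^*\le CV$, as happens when the reconstructions vary no more than a constant times the true curves in any direction.

Some such link is needed, because unused frequencies can hide a different estimator. Suppose the curves are constant. Give each subject a label $G_i\in\{1,2\}$, let $T_i$ be the mean of $m/G_i$ measurements, and put $x_i^*=T_i\phi_1+G_i\phi_2+G_iT_i\phi_3$. With $\lambda=0$, the intercept and first slope coefficient then extrapolate two naive fits linearly to zero error variance, as in Cook and Stefanski (1994). The loss $V^*$ detects this device and $V$ does not.

For logistic regression there is an exact statement, which needs neither boundedness nor a worst-case slope.

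**Theorem 2.** *In the logistic model, let $\beta_0=g$ be any slope with $\bar E(X^2+T^2)<\infty$. Let*

$$A(\alpha_0)=\bar E[\{y-\mu(\eta^*)\}\eta^*]$$

*be the derivative at $t=1$ of the expected working log-likelihood along the ray $t\theta_0$. Then, for every first step,*

$$\int_{-\infty}^{\infty}A(\alpha_0)\,d\alpha_0=-\tfrac12\,\bar E\langle\beta_0,x-x^*\rangle^2 . \tag{8}$$

*If $D>0$, the zeros of $A$ are isolated. If $g$ is free, then $A(\alpha_0)^2\le \bar E[(\eta^*)^2]\,E\min(1,V^*)$.*

Thus, after integration over the intercept, every smoother pulls the working likelihood toward the origin, by exactly half its mean squared error. Suppose the law of $(x_i,x_i^*)$ does not depend on $i$ or $n$. Then the fit is inconsistent in $V^*$ at every free slope with $D>0$, for all intercepts outside a discrete set.

The error cannot be confined to the intercept. Let $V_\beta^*=\mathbb P_n\langle\hat\beta-\beta_0,x^*\rangle^2$.

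**Theorem 3.** *In the logistic model, let $g$ be free, with $|X|\le M$ and $D_0>0$. Suppose that, with probability at least $1/2$, both $\max_i|T_i|\le M$ and $\mathrm{var}_nT\ge1/M$. Then*

$$\sup_{|\alpha_0|\le1,\ \beta_0=ug,\ |u|\le1}\{E\min(1,V_\beta^*)\}^{1/2}\ \ge\ \frac{cD_0}{\log^3(e+1/D_0)}-\frac C{\sqrt n}.$$

We now show that Theorem 1 is sharp. In finite dimension it is sharp for each measurement mechanism separately.

**Theorem 4.** *Assume Condition 1. Let $x$ lie in $\mathcal B=\mathrm{span}(\phi_1,\dots,\phi_d)$, with $\|x\|\le M$ and covariance matrix at least $I/M$. Let Step 2 be maximum likelihood over $\mathbb R\times\mathcal B$. For every conditional law of $z$ given $x$,*

$$\inf\ \sup_{|\alpha_0|\le1,\ \beta_0\in\mathcal B,\ \|\beta_0\|\le1}E\min(1,\|\hat\theta-\theta_0\|^2)\ \asymp\ \frac1n+\big\{E\|x-E(x\mid z)\|^2\big\}^2 .$$

*The infimum is over all first steps with $x_i^*\in\mathcal B$ and $\|x_i^*\|\le M$. The constants depend only on the family, $d$ and $M$. Regression calibration, $x_i^*=E(x_i\mid z_i)$, attains the bound.*

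For infinite-dimensional curves we use the following class.

**Condition 2.** Model (3) holds with $t_{ij}=j/m$ and iid $N(0,\sigma^2)$ errors independent of the curves, where $\sigma>0$ is known. For some $r>1$ and $M_0\ge3$, we have $x=\sum_kk^{-r}\xi_k\phi_k$ with $E\xi_k=0$ and $|\xi_k|\le M_0$. For every unit vector $h\in\ell_2$,

$$E(h\cdot\xi)^2\ge1/M_0,\qquad E\exp\{(h\cdot\xi)^2/M_0\}\le2 .$$

If $q<r$, the $\xi_k$ are also independent.

These curves are uniformly bounded. Fix any $M\ge1+\sup\|x\|_\infty$, and define $\vartheta$ with $g=1$. Suprema below are over $\theta_0\in\Theta$ and all laws satisfying Condition 2. Put

$$K_0=\big\lceil\min\{n^{1/(2s+1)},(nm)^{1/(2s+2r+1)}\}\big\rceil .$$

**Theorem 5.** *Under Conditions 1 and 2, the following hold for all $n$ and all $m$ larger than a constant.*

*(a) Over all two-step procedures with $\vartheta\le m^{-2}$,*

$$\inf\ \sup\ E\min(1,V+V^*)\ \asymp\ \rho_{n,m}+m^{-2}.$$

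*The lower bound holds even if the law of $x$ is known. The procedure (6), with $K=\min\{K_0,\lceil m^{1/s}\rceil\}$, attains the upper bound.*

*(b) In the logistic model, the estimator $\theta^{(n)}$ of (7), with $K=\min\{K_0,\lfloor m/2\rfloor\}$, satisfies $\sup EV\le C(\rho_{n,m}+m^{-2r})$.*

Two-step estimation in the GFLM therefore costs the linear-model expression (4) plus exactly $m^{-2}$. Under Condition 2, which Long (2012) does not impose, this improves both exponents in that paper's bound. Since $r>1$, part (b) shows that the term $m^{-2}$ is caused by the strategy itself. Comparing terms gives the sampling density that smoothing first requires.

**Corollary 1.** *In the setting of Theorem 5(a), some two-step procedure attains the rate $n^{-2s/(2s+1)}$ of fully observed curves if and only if*

$$m\gtrsim n^{\max(s,\,2r)/(2s+1)} .$$

*In the logistic model, (7) attains this rate once $m\gtrsim n^{\max(s/r,\,2r)/(2s+1)}$. This is a strictly smaller power of $n$ whenever $q>r$.*

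## 4. Examples

### 4.1. Sampling density and missing covariates

Take $r=2$, the score decay in the simulation of Long (2012). For $q=6$, two-step procedures need $m\gtrsim n^{8/17}$ to match fully observed curves, whereas $m\gtrsim n^{4/17}$ suffices for (7). As $q$ grows, the two exponents tend to $1/2$ and $1/4$.

Theorem 4 also covers ordinary missing covariates. Suppose one coordinate is missing completely at random with probability $p$ and is not a function of the others. Then $E\|x-E(x\mid z)\|^2$ is at least a constant times $p$. Every bounded imputation that ignores the outcomes leaves a worst-case squared error of order at least $p^2$, however large $n$ is. This confirms the remark of Ray Choudhury et al. (2026) for all such rules.

### 4.2. Application to the colorectal neoplasia design

In that study the measurements are averaged over several crypts per subject. Suppose that each of $L$ crypts carries its own independent normal shift in level, with variance $\sigma_c^2>0$. The proof of Proposition 2 then applies with $\sigma^2/m$ replaced by $(\sigma_c^2+\sigma^2/m)/L$.

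By Theorem 1, for bounded curves and reconstructions the worst-case risk in $V^*$ is at least of order $L^{-2}$. Adding subjects or segments, or changing the smoother, does not lower this bound. The calculation is for prospective sampling, and makes no claim about the size of the bias in the published analysis.

## 5. Conclusions

In the linear model, a suitable first step removes the bias caused by measurement error. In every family satisfying Condition 1, a first step that ignores the outcomes cannot do so, and the remaining error is at least of the order of its own mean squared error. To do better, one must let the reconstruction use the outcomes or change the second step.

Three questions remain. We do not know whether the rate in Theorem 5(a) is attainable for dependent scores when $q<r$, although the lower bound remains valid. We do not know whether the logarithm in Theorem 3 is necessary. We have also not treated retrospective sampling with a fixed number of cases.

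## Appendix

### Proof of Proposition 1

Differentiate (5) at $\hat\theta$ in the directions $(1,0)$, $(0,g)$ and $\hat\theta$. The penalty contributes $0$, $0$ and $\lambda J(\hat\beta)\ge0$, respectively. ∎

### Proof of Proposition 2

Reveal $x'=x-X$, which can only reduce $D_0$. The data then reduce by sufficiency to $X+\varepsilon U$, with $U$ an independent standard normal variable. Writing $\mathsf h$ for differential entropy,

$$\mathsf h(X\mid x',X+\varepsilon U)=\mathsf h(X\mid x')+\mathsf h(\varepsilon U)-\mathsf h(X+\varepsilon U\mid x')\ge-\log f_0+\tfrac12\log\frac{\varepsilon^2}{\mathrm{var}X+\varepsilon^2}.$$

A variable with entropy $\mathsf h$ has variance at least $e^{2\mathsf h}/(2\pi e)$. Apply this conditionally and use Jensen's inequality. ∎

### Proof of Theorem 1

For $\theta_0=(\alpha,ug)$ we have $\eta=\alpha+uX$ and $\eta^*=\alpha+uT$. Since Step 1 ignores the outcomes, the expected working scores are

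$$\Psi_j(\alpha,u)=\bar E[\{y-\mu(\eta^*)\}T^j]=\bar E[\{\mu(\eta)-\mu(\eta^*)\}T^j],\qquad j=0,1 .$$

The law of $(X,T)$ in the last expression does not depend on $(\alpha,u)$. Since $\vartheta\le1$, for each $C$ there is a $C'$ with

$$\bar Ee^{C|T|}\le C',\qquad \bar E[e^{C|T|}1\{|T|>M\}]\le C'\vartheta . \tag{9}$$

We use two lemmas. All lemmas are proved at the end of the Appendix.

**Lemma 1.** $\ \Psi_0+u(\partial_\alpha\Psi_1-\partial_u\Psi_0)=-\bar E[\mu(\eta^*)-\mu(\eta)-\mu'(\eta)(\eta^*-\eta)]$.

**Lemma 2.** *For $|\alpha|,|u|\le1$, we have $|\Psi_0|+|\Psi_1|\le C\{E\min(1,V^*)\}^{1/2}$.*

The function $\mu$ is analytic, and it is affine only for the normal family. Hence $|\mu''|\ge c$ on some interval $[\alpha_1-2\delta,\alpha_1+2\delta]\subset[-1,1]$. Let

$$\Theta_0=[\alpha_1-\delta,\alpha_1+\delta]\times[\delta/(2M),\delta/M].$$

Take $(\alpha,u)\in\Theta_0$. If $|T|\le M$, both $\eta$ and $\eta^*$ lie in that interval. The remainder in Lemma 1 then has a fixed sign and modulus at least $c(X-T)^2$. If $|T|>M$, both the modulus of the remainder and $(X-T)^2$ are at most $Ce^{C|T|}$. By (9), the right side of Lemma 1, multiplied by a fixed sign, is at least $cD-C\vartheta$ throughout $\Theta_0$.

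Let $\chi$ be a fixed smooth probability density supported in the interior of $\Theta_0$. Integration by parts gives

$$cD-C\vartheta\le\Big|\int\big[\{\chi+\partial_u(u\chi)\}\Psi_0-u(\partial_\alpha\chi)\Psi_1\big]\,d\alpha\,du\Big|\le C\sup_{\Theta_0}(|\Psi_0|+|\Psi_1|).$$

Lemma 2 completes the proof. ∎

### Proof of Theorem 2

We have $A(\alpha)=\bar E[\{\mu(\alpha+X)-\mu(\alpha+T)\}(\alpha+T)]$. The function $\mu'$ is a probability density with mean zero. So, for real $\delta$,

$$\int\{\mu(t+\delta)-\mu(t)\}\,t\,dt=\int_0^\delta\!\!\int t\,\mu'(t+v)\,dt\,dv=-\delta^2/2 .$$

The same calculation bounds the absolute integral by $C|\delta|+\delta^2/2$. Taking $t=\alpha+T$ and $\delta=X-T$, we obtain (8) from Fubini's theorem.

Since $\mu$ is bounded and analytic on the strip $|\mathrm{Im}\,\eta|<1$, the function $A$ is analytic. If $D>0$ it is not identically zero by (8), so its zeros are isolated.

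Let $S=\mathbb P_n[\{y-\mu(\eta^*)\}\eta^*]$, so that $A=ES$. Always $S^2\le\mathbb P_n(\eta^*)^2$. If $g$ is free and a minimizer exists, Proposition 1 gives $S=\mathbb P_n[\{\mu(\hat\eta)-\mu(\eta^*)\}\eta^*]$, whence $S^2\le V^*\,\mathbb P_n(\eta^*)^2$. The Cauchy–Schwarz inequality gives the last claim. ∎

### Proof of Theorem 3

Let $\mathcal A$ be the event in the statement, and work on $\mathcal A$. Put $T'=T-\mathbb P_nT$, $v=\mathrm{var}_nT$ and $\bar X=\mathbb P_nX$. For $\alpha\in\{0,1\}$, define $a(u)$ and $F_\alpha(u)$ by

$$\mathbb P_n\mu(a(u)+uT')=\mathbb P_n\mu(\alpha+uX),\qquad F_\alpha(u)=\mathbb P_n[T'\{\mu(\alpha+uX)-\mu(a(u)+uT')\}].$$

By the analytic implicit function theorem, $a$ and $F_\alpha$ are analytic and bounded by $C$ on a complex disc $|u|\le2u_0$. Here $u_0\le1$ depends only on $M$.

*The Taylor coefficients.* With derivatives of $\mu$ evaluated at $\alpha$, expansion gives

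$$a(u)=\alpha+u\bar X+\frac{\mu''}{2\mu'}(\mathrm{var}_nX-v)u^2+O(u^3).$$

The coefficients of $u$ and $u^3$ in $F_\alpha$ are therefore

$$f_1(\alpha)=\mu'\{\mathrm{cov}_n(X,T)-v\},\qquad f_3(\alpha)=\mu'''\ell-\frac{(\mu'')^2}{2\mu'}\,v(\mathrm{var}_nX-v),$$

where $\ell=\mathbb P_n[T'\{X^3-(\bar X+T')^3\}]/6$ does not depend on $\alpha$.

Now $\mu''(0)=0$, $\mu'''(0)\ne0$ and $\mu''(1)\neq0$. Also $\mathrm{var}_n(X-T)=(\mathrm{var}_nX-v)-2\{\mathrm{cov}_n(X,T)-v\}$. Hence

$$v\,\mathrm{var}_n(X-T)\le C\{|f_1(0)|+|f_3(0)|+|f_3(1)|\}. \tag{10}$$

*A small risk makes $F_\alpha$ small.* Let the truth be $(\alpha,ug)$, and suppose a minimizer exists. Put $G_j=\mathbb P_n[\{\mu(\alpha+uX)-\mu(\hat\alpha+uT)\}T^j]$. By Proposition 1,

$$G_j=\mathbb P_n[\{\mu(\eta)-y\}T^j]+\mathbb P_n[\{\mu(\hat\eta)-\mu(\hat\alpha+uT)\}T^j].$$

Given the curves and their reconstructions, the first term has mean square at most $M^2/n$. The second is at most $M(V_\beta^*)^{1/2}$ in modulus.

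The differences $\mu(\hat\alpha+uT_i)-\mu(a(u)+uT_i')$ all have the same sign, and their average is $-G_0$. It follows that $|F_\alpha(u)|\le|G_1|+3M|G_0|$. Also $|F_\alpha(u)|\le2M$ whether or not a minimizer exists. If $\Gamma$ denotes the supremum in the theorem, then

$$E[1_{\mathcal A}|F_\alpha(u)|]\le C(\Gamma+n^{-1/2}),\qquad -u_0\le u\le u_0. \tag{11}$$

*From values to coefficients.* On $[-u_0,u_0]$, $F_\alpha$ is within $C2^{-N}$ of its Taylor polynomial of degree $N\ge3$. By Bernstein's inequality, the coefficients of $u$ and $u^3$ in a polynomial of degree $N$ are at most $CN^3$ times its maximum modulus on this interval. By the Hahn–Banach theorem, each coefficient is given by integration against a nonrandom signed measure of total variation at most $CN^3$. So (10) and (11) yield

$$E[1_{\mathcal A}\,v\,\mathrm{var}_n(X-T)]\le CN^3(\Gamma+n^{-1/2}+2^{-N}).$$

Given the measurements and the seed, the $T_i$ and $\mathcal A$ are fixed, and the $X_i$ are independent with variances $v_i=\mathrm{var}(X_i\mid z_i)$. The left side is thus at least $M^{-1}(1-1/n)E[1_{\mathcal A}\,n^{-1}\sum_iv_i]$. The $v_i$ are iid and bounded with mean $D_0$, so this is at least $cD_0-Cn^{-1/2}$.

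Finally, take $N$ to be a large multiple of $\log(e+1/D_0)$, rounded up, so that the term $CN^32^{-N}$ is at most $cD_0/2$. ∎

### Proof of Theorem 4

We need a standard type of bound for a misspecified likelihood.

**Lemma 3.** *Let $(W_i,y_i)$ be iid with $W\in\mathbb R^p$ and $Ey^4\le C_0$. Suppose that $E(h\cdot W)^2\ge1/C_0$ and $E\exp\{(h\cdot W)^2/C_0\}\le2$ for all unit $h$. Let $|\gamma^0|\le C_0$, and put $\delta=|E[\{y-\mu(\gamma^0\cdot W)\}W]|$. If $\delta\le c$ and $p\le cn$, then:*

*(i) The equation $E[\{y-\mu(\gamma\cdot W)\}W]=0$ has a root $\bar\gamma$ with $|\bar\gamma-\gamma^0|\le C\delta$.*

*(ii) On an event $\mathcal E$ with $P(\mathcal E^c)\le Cp/n$, the maximum likelihood estimate $\hat\gamma$ exists and is unique, and $\|\mathbb P_nWW^\top\|\le C$. Moreover, $E[1_{\mathcal E}|\hat\gamma-\bar\gamma|^2]\le Cp/n$.*

Write $\mathcal D=E\|x-E(x\mid z)\|^2$. Each $\phi_k$ with $k\le d$ is free and has $\vartheta=0$, and one of them has $D_0\ge\mathcal D/d$. Theorem 1 gives the lower bound $c\mathcal D^2$. Le Cam's two-point bound, with $\beta_0=0$ and intercepts $n^{-1/2}$ apart, gives $c/n$.

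For the upper bound we may assume that $\mathcal D$ and $1/n$ are small, since the loss is at most 1. Then $x^*=E(x\mid z)$ has covariance at least $I/(2M)$, so Lemma 3 applies with $W=(1,x^*)$ and $\gamma^0=\theta_0$. Since $E(\eta-\eta^*\mid z)=0$, Taylor's formula gives $\delta\le CE(\eta-\eta^*)^2\le C\mathcal D$. ∎

### Proof of Theorem 5

*Lower bound.* Take independent scores, with $\xi_1$ uniform on $[-1,1]$ and the others random signs. This law satisfies Condition 2. Proposition 2 and Theorem 1 give the bound $cm^{-2}$ for large $m$.

To obtain $\rho_{n,m}$, take $\alpha_0=0$ and

$$\beta_0=a\sum_{K_0<k\le2K_0}\omega_k\phi_k,\qquad \omega_k=\pm1,\qquad a=cK_0^{-q-1/2}.$$

Consider two sign vectors that differ only at $k$, and reveal all scores except $\xi_k$. Let $f_\pm$ be the densities of $z$ given $\xi_k=\pm1$, and $p_\pm$ those of $y$ given $\omega_k\xi_k=\pm1$. The two densities of $(y,z)$ are

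$$P=\tfrac12(p_+f_++p_-f_-),\qquad P'=\tfrac12(p_-f_++p_+f_-).$$

Their sum and difference both factorize, so

$$\int\frac{(P-P')^2}{P+P'}=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\int\frac{(f_+-f_-)^2}{f_++f_-}\le Ca^2K_0^{-2r}\min(1,mK_0^{-2r})\le\frac1n .$$

Here we used that each integral lies between the corresponding squared Hellinger distance and twice that distance. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that, for some $\omega$, the estimator gets at least $cK_0$ signs wrong on average. Each wrong sign contributes at least $ca^2K_0^{-2r}$ to $V$, and these contributions total at most 1. The risk is therefore at least $cK_0^{-2s}\ge c\rho_{n,m}$.

*Reduction to $K$ scores.* Write $\beta_k=\langle\beta_0,\phi_k\rangle$. For $k\le K\le m/2$, discrete orthogonality gives

$$Z_k=\tilde x_k+\varepsilon U_k,\qquad \tilde x_k=k^{-r}\xi_k+\sum_{l\in A_k}c_l\,l^{-r}\xi_l .$$

The $U_k$ are iid standard normal and independent of $(x,y)$, and $|c_l|\le\sqrt2$. The alias sets $A_k$ are disjoint, contain only indices above $m$, and have a bounded number of elements in each block of $m$ indices. Thus $\sum_{l\in A_k}l^{-t}\le C_tm^{-t}$ for $t>1$.

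Consequently $|\tilde x_k|\le Ck^{-r}$, and $\kappa_k=E\tilde x_k^2$ lies between $k^{-2r}/M_0$ and $Ck^{-2r}$. The vector $(k^r\tilde x_k)_{k\le K}$ satisfies the moment bounds of Condition 2 with other constants. Its coordinates are independent if the $\xi_k$ are. With $\tilde\eta=\alpha_0+\sum_{k\le K}\beta_k\tilde x_k$, both $\eta$ and $\tilde\eta$ are bounded, and

$$E(\eta-\tilde\eta)^2\le C(K^{-2s}+m^{-2r}). \tag{12}$$

*Upper bound in (a).* Since $|T|\le|Z_1|\le M-1+\varepsilon|U_1|$, we have $\vartheta\le Ce^{-cm}\le m^{-2}$ for large $m$. Put $R=\rho_{n,m}+m^{-2}$, which we may assume to be small. The choice of $K$ gives

$$K^{-2s}+\frac Kn\Big(1+\frac{K^{2r}}m\Big)\le CR. \tag{13}$$

Let $\tau_k=\kappa_k+\varepsilon^2$ and $w_k=\kappa_k/\tau_k$, so that $1/w_k\le C(1+K^{2r}/m)$. From (6), $\hat w_k\ge cw_k$ and $|\hat w_k-w_k|\le|\mathbb P_nZ_k^2-\tau_k|/\tau_k$. Hence $E(\hat w_k-w_k)^2\le C/n$. Define

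$$W=\big(1,(Z_k/\sqrt{\tau_k})_{k\le K}\big),\qquad \gamma^0=\big(\alpha_0,(\sqrt{\tau_k}\,w_k\beta_k)_{k\le K}\big),\qquad |\gamma|_w^2=\gamma_0^2+\sum_{k\le K}\frac{\gamma_k^2}{w_k}.$$

Since $W_k=\sqrt{w_k}\,\tilde x_k/\sqrt{\kappa_k}+\sqrt{1-w_k}\,U_k$, the vector $W$ satisfies the moment conditions of Lemma 3.

**Lemma 4.** *With these definitions, $\delta^2\le CR$ and $|\bar\gamma-\gamma^0|_w^2\le CR$.*

Maximum likelihood is equivariant under rescaling of the covariates, so $\hat\gamma_0=\hat\alpha$ and $\hat\gamma_k=\sqrt{\tau_k}\,\hat w_k\hat\beta_k$. Let $\gamma^1$ be $\gamma^0$ with $\hat w_k$ in place of $w_k$. On $\mathcal E$,

$$V^*\le C|\hat\gamma-\gamma^1|^2\le C|\hat\gamma-\gamma^1|_w^2,\qquad V\le C|\hat\gamma-\gamma^1|_w^2+CK^{-2s}.$$

Write $\hat\gamma-\gamma^1=(\hat\gamma-\bar\gamma)+(\bar\gamma-\gamma^0)+(\gamma^0-\gamma^1)$. By Lemma 3 and the bound on $\hat w_k-w_k$, the first and third terms contribute at most $C(K/n)\max_kw_k^{-1}$ in expectation. This is at most $CR$ by (13). Lemma 4 bounds the second term, and $P(\mathcal E^c)\le CR$. This proves (a).

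*Part (b).* For $\theta$ in the section of $\Theta$, the variable $\eta_\theta=\theta\cdot(1,\tilde x)$ is bounded. The normal moment generating function gives $E[\psi(\theta)\mid x,y]=\tilde ye^{-\tilde y\eta_\theta/2}(1,\tilde x)$. Therefore

$$E\psi(\theta)=E\big[2\cosh(\eta_\theta/2)\{\mu(\eta)-\mu(\eta_\theta)\}(1,\tilde x)\big].$$

Let $\theta_K$ be $\theta_0$ truncated at $K$. Since $\mu'$ is bounded above and below on bounded sets, for small $c_0$,

$$(\theta-\theta_K)\cdot E\psi(\theta)\le-c_0|\theta-\theta_K|_\Lambda^2+CE(\eta-\tilde\eta)^2 .$$

The intercept coordinate of $\psi$ has bounded second moment, and coordinate $k$ has second moment at most $C(k^{-2r}+\varepsilon^2)$. So $E|\Lambda^{-1}\psi|_\Lambda^2\le CB$, where $B=K+K^{2r+1}/m$.

The projection $\Pi$ is nonexpansive. Hence $a_i=E|\theta^{(i)}-\theta_K|_\Lambda^2$ satisfies

$$a_i\le\Big(1-\frac2{i+1}\Big)a_{i-1}+\frac{CE(\eta-\tilde\eta)^2}{i+1}+\frac{CB}{(i+1)^2}.$$

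Multiplying by $i(i+1)$ and summing gives $a_n\le CE(\eta-\tilde\eta)^2+CB/n$. Since $EV\le C(a_n+K^{-2s})$, the claim follows from (12) and the choice of $K$. ∎

### Proof of Lemma 1

Condition 1 and (9) justify differentiation under the expectation. We obtain

$$\partial_\alpha\Psi_1=\bar E[T\mu'(\eta)-T\mu'(\eta^*)],\qquad \partial_u\Psi_0=\bar E[X\mu'(\eta)-T\mu'(\eta^*)].$$

Thus $u(\partial_\alpha\Psi_1-\partial_u\Psi_0)=\bar E[\mu'(\eta)(\eta^*-\eta)]$. Add $\Psi_0$. ∎

### Proof of Lemma 2

Let $S_j=\mathbb P_n[\{y-\mu(\eta^*)\}T^j]$, so that $\Psi_j=ES_j$. Suppose a minimizer exists, and put $\Delta=\hat\eta-\eta^*$. Since $\eta^*$ is a linear combination of $1$ and $T$, Proposition 1 gives

$$S_j=\mathbb P_n[\{\mu(\hat\eta)-\mu(\eta^*)\}T^j],\qquad \mathbb P_n[\{\mu(\hat\eta)-\mu(\eta^*)\}\Delta]\le\mathbb P_n[\{y-\mu(\eta^*)\}\Delta].$$

For each subject,

$$(1+|T|)\,|\mu(\hat\eta)-\mu(\eta^*)|\le Ce^{C|T|}|\Delta|+\{\mu(\hat\eta)-\mu(\eta^*)\}\Delta .$$

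This follows from monotonicity of $\mu$ if $|\Delta|\ge1+|T|$, and from the mean value theorem and Condition 1 otherwise.

Put $B=Ce^{C|T|}+(1+|T|)|y-\mu(\eta^*)|$. The displays give $|S_j|\le\mathbb P_n[B|\Delta|]$. Also $|S_j|\le\mathbb P_nB$ whether or not a minimizer exists. Hence

$$|S_j|\le(\mathbb P_nB^2)^{1/2}\min(1,V^*)^{1/2}.$$

By (9), $\bar EB^2\le C$. Take expectations and apply the Cauchy–Schwarz inequality. ∎

### Proof of Lemma 3

By the Paley–Zygmund and Markov inequalities, there are constants such that

$$P(|h\cdot W|\ge c_1,\ |\gamma\cdot W|\le C_1)\ge2c_2$$

for all unit $h$ and all $|\gamma|\le C_0+2$. These events are built from four half-spaces, so they form a class of VC dimension $O(p)$.

We use two standard facts (Vershynin, 2018, Sections 8.3 and 4.6, with the bounded differences inequality). First, empirical frequencies over such a class are uniformly within $C\sqrt{p/n}+t$ of their probabilities, except with probability $2e^{-2nt^2}$. Second, $\|\mathbb P_nWW^\top\|\le C$ except with probability $2e^{-cn}$.

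Since $b''$ is positive and continuous, the population negative log-likelihood has Hessian at least $c_3I$ on $|\gamma|\le C_0+2$. By the first fact, so does the empirical one, except with probability $Ce^{-cn}$.

Suppose a convex function has Hessian at least $c_3I$ on a unit ball, and its gradient at the center has norm $t<c_3/2$. Then it has a unique global minimizer, within $2t/c_3$ of the center. Applying this to the population criterion at $\gamma^0$ proves (i).

At $\bar\gamma$ the empirical gradient is centered, and by Hölder's inequality its mean squared norm is at most $Cp/n$. Its norm is therefore below $c_3/2$ except with probability $Cp/n$. Applying the same statement at $\bar\gamma$ proves (ii). ∎

### Proof of Lemma 4

All linear predictors below are uniformly sub-Gaussian. By Condition 1, the factors involving $\mu'$, $\mu''$ and $\mu'''$ have bounded moments of every fixed order, and we use Hölder's inequality without further comment.

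*Bound on $\delta$.* Fix a unit vector $h$, and put $G=h\cdot W$ and $\eta^\circ=\gamma^0\cdot W$. We must bound $E[\{\mu(\eta)-\mu(\eta^\circ)\}G]$. By (12), replacing $\eta$ by $\tilde\eta$ costs at most $C\sqrt R$. Next,

$$\tilde\eta-\eta^\circ=\sum_k\beta_k\Delta_k,\qquad \Delta_k=(1-w_k)\tilde x_k-w_k\varepsilon U_k .$$

Since $(1-w_k)^2\kappa_k\le\min(\varepsilon^2,\varepsilon^4/\kappa_k)$, this sum has sub-Gaussian norm at most $C\varepsilon$. The second-order Taylor remainder thus costs at most $C\varepsilon^2$.

It remains to bound $\sum_k\beta_kE[\Delta_kQ]$, where $Q=\mu'(\eta^\circ)G$ is a function of $Z$. Let $\partial_k$ denote differentiation in $Z_k$. Stein's identity gives

$$E[\Delta_kQ]=(1-w_k)E[\tilde x_kQ]-w_k\varepsilon^2E\,\partial_kQ,\qquad \partial_kQ=w_k\beta_k\mu''(\eta^\circ)G+\frac{\mu'(\eta^\circ)h_k}{\sqrt{\tau_k}} . \tag{14}$$

If $q\ge r$, then $\sum_k\beta_k^2/\kappa_k\le C$. After multiplication by $\beta_k$ and summation, the first terms in (14) contribute at most $C(\sum_k\beta_k^2\varepsilon^4/\kappa_k)^{1/2}\le C\varepsilon^2$. The second terms contribute at most $C\varepsilon^2\sum_k(\beta_k^2+|\beta_kh_k|/\sqrt{\tau_k})\le C\varepsilon^2$.

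If $q<r$, then $\tilde x_k$ is centered, bounded by $C\sqrt{\kappa_k}$, and independent of the other variables in $Q$. Expand $Q$ and $\partial_kQ$ in $\tilde x_k$ about zero. This gives

$$|E[\tilde x_kQ]-\kappa_kE\,\partial_kQ|\le C\kappa_k^{3/2}E\sup|\partial_k^2Q|\le C\kappa_k^{3/2}|\beta_k|/\sqrt{\tau_k}\le C\kappa_k|\beta_k|,$$

where the supremum is over $|\tilde x_k|\le C\sqrt{\kappa_k}$. Because $(1-w_k)\kappa_k=w_k\varepsilon^2$, (14) yields $|E[\Delta_kQ]|\le C\varepsilon^2|\beta_k|$. The sum is again at most $C\varepsilon^2$.

In both cases $\delta^2\le CR$, and Lemma 3 gives $|\bar\gamma-\gamma^0|^2\le CR$.

*The weighted norm.* If $q\ge r$, then $K^{2r}\le Cm$, so all $w_k\ge c$ and the proof is complete. If $q<r$, only the indices with $w_k<1/2$, that is $\kappa_k<\varepsilon^2$, remain. For such $k$,

$$|\gamma_k^0|/\sqrt{w_k}=\sqrt{\kappa_k}\,|\beta_k|\le\varepsilon|\beta_k| .$$

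Put $\nu=E\mu'(\eta)\ge c$ and $\zeta=\sqrt R+\varepsilon$. The bounds above give $|\bar\gamma_k|\le C\zeta$ and $E(\bar\gamma\cdot W-\eta)^2\le C\zeta^2$. Since $W_k$ is centered and independent of the other coordinates, expansion in $\bar\gamma_kW_k$ gives

$$E[\mu(\bar\gamma\cdot W)W_k]=\bar\gamma_k\{\nu+O(\zeta)\}.$$

Let $\eta_{-k}$ be $\eta$ without the terms indexed by $\{k\}\cup A_k$. It is independent of $\tilde x_k$, and

$$|\eta-\eta_{-k}-\beta_k\tilde x_k|\le C(|\beta_k|m^{-r}+m^{-s}).$$

Expansion about $\eta_{-k}$ gives

$$E[yW_k]=\frac{E[\mu(\eta)\tilde x_k]}{\sqrt{\tau_k}}=\gamma_k^0\{\nu+O(\varepsilon)\}+O\big(\sqrt{w_k}\,(|\beta_k|m^{-r}+m^{-s})\big).$$

The two expectations are equal by the definition of $\bar\gamma$. Since $\zeta$ is small,

$$|\bar\gamma_k-\gamma_k^0|/\sqrt{w_k}\le C\{(\zeta\varepsilon+m^{-r})|\beta_k|+m^{-s}\}.$$

The squares sum to at most $C(\zeta^2\varepsilon^2+m^{-2r}+Km^{-2s})$. This is at most $CR$, because $r>1$, $s>2$ and $K\le m$. ∎
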